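# Matrix weights for profile empirical likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract**

Maximizing empirical likelihood over a parameter is a nonconvex problem. We replace its scalar weights by positive definite matrices. For estimating equations that are polynomial in the parameter, this gives a sequence of convex programs with self-concordant barriers and size linear in the sample size. Each program bounds the test statistic from below. For IID data with finite second moments, a program of fixed degree is eventually exact when the parameter ranges over a ball and is regularly identified there. For overidentified linear equations of fixed dimension, identification is not needed. Under uniform integrability and a nondegeneracy condition, a fixed degree recovers the statistic exactly, up to any given cutoff, with probability as near one as desired in large samples. For instrumental variables this holds uniformly in the strength of the instruments.

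## 1 Introduction

This paper gives a convex formulation for maximizing empirical likelihood over a parameter. That maximization is needed to compute the estimator of Qin and Lawless (1994), to test overidentifying restrictions, and to profile out nuisance parameters.

The customary algorithm has two nested loops (Kitamura, 2007). The inner loop finds the weights for a fixed parameter. Owen (2013), prompted by an instrumental variables example of Yang and Small (2013), made that loop an unconstrained self-concordant minimization with guaranteed convergence. The outer loop has no such guarantee, because the constraints multiply weights by functions of the parameter. Liang and Chen (2023) discuss the resulting multiple optima. A search that stops at the wrong one overstates the test statistic.

A consistent starting value makes this harmless asymptotically, though it certifies nothing about the data at hand. With weak instruments there is no consistent starting value, and the objective remains nonconvex in the limit (Staiger and Stock, 1997; Guggenberger and Smith, 2005).

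We take estimating equations that are polynomial in the parameter and give each observation a matrix weight. The result is a convex program, indexed by a degree $k$, whose error is always conservative. We prove that the error is zero in three settings.

First, for linear equations, the smallest program describes the confidence region exactly whenever a computable measure of leverage and weakness is small enough. Second, for polynomial equations on a ball, one fixed degree is exact for all large IID samples. This needs finite second moments, a unique root, a Jacobian of full rank and a nonsingular variance. Third, for overidentified linear equations of fixed dimension, one fixed degree gives the exact statistic up to a chosen cutoff, with high probability in large IID samples. This needs uniformly integrable second moments and a nondegeneracy condition. The instruments may be strong, weak, irrelevant or a mixture of these.

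The closest earlier result that we know is due to Cifuentes (2021), building on Cifuentes et al. (2022). He relaxes the problem of finding the nearest structured rank deficient matrix in Euclidean distance, and proves exactness for sufficiently small noise. Weak instruments lie outside that regime. Polyak (2001) gives a general reason to expect convexity for small perturbations.

Our construction uses the moment matrices of Lasserre (2001) and a barrier of Fawzi and Saunderson (2023). Bach (2022) combines moment matrices with operator divergences to bound information measures. Relaxing scalar perturbations to operators is familiar in robust control (Dullerud and Paganini, 2000).

Section 2 sets notation. Section 3 defines the programs and their barrier. Section 4 proves exactness for identified models. Section 5 drops identification and contains the main result, Theorem 5. Section 6 has conclusions.

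## 2 Empirical likelihood

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\langle\cdot,\cdot\rangle$ for its inner product, and $\|\cdot\|$ for the operator norm. The parameter set is $\Theta=\{\theta\in\mathbb R^p : |\theta|\le R\}$ with $0<R\le\infty$. The estimating function $m(X,\theta)\in\mathbb R^d$ is a polynomial in $\theta$ of degree at most $r$, where $r\ge1$. Its coefficients are arbitrary functions of $X$. Put $m_i(\theta)=m(X_i,\theta)$.

For $Z_1,\dots,Z_n\in\mathbb R^d$ let
$$L(Z)=\min\Bigl\{-\sum_i\log v_i \Bigm| v_i>0,\ \sum_i v_i=n,\ \sum_i v_iZ_i=0\Bigr\},$$
with $\min\emptyset=\infty$. The negative log empirical likelihood ratio is $\ell(\theta)=L(m_1(\theta),\dots,m_n(\theta))$. We want to compute
$$\ell^*=\inf_{\theta\in\Theta}\ell(\theta)\qquad\text{and}\qquad\mathcal C(\tau)=\{\theta\in\Theta\mid\ell(\theta)\le\tau\}.$$
The statistic $2\ell^*$ tests the model. Fixing some coordinates of $\theta$ leaves a problem of the same form, so profiling is included.

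We use the following standard facts (see Owen, 2001). The value $L(Z)$ is finite if and only if some $\lambda$ satisfies
$$\zeta_i:=\lambda^{\mathsf T}Z_i>-1,\qquad\sum_i\frac{Z_i}{1+\zeta_i}=0. \tag{1}$$
The optimal weights are then $v_i=1/(1+\zeta_i)$, and $L(Z)=\sum_i\log(1+\zeta_i)$. The function $L$ is lower semicontinuous and is unchanged by a nonsingular linear map of the $Z_i$. Where $L$ is finite and $\sum_iZ_iZ_i^{\mathsf T}$ is nonsingular, the implicit function theorem shows that it is smooth, with $\partial L/\partial Z_i=v_i\lambda$.

Throughout, $h(w)=w-1-\log w\ge0$.

## 3 Matrix weights

### 3.1 The convex program

Fix $k\ge0$. Let $\psi(\theta)$ list the $q=\binom{p+k+r}{p}$ monomials of degree at most $k+r$, starting with $1$. For a vector $g$ of such polynomials, define $\operatorname{coef}(g)$ by $g=\operatorname{coef}(g)\psi$.

For positive definite $q\times q$ matrices put
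$$D(B,V)=-B^{1/2}\log(B^{-1/2}VB^{-1/2})B^{1/2}.$$
Let $\mathcal K$ be the closure of $\{(B,V,T)\mid B,V\succ0,\ T\succeq D(B,V)\}$. By Fawzi and Saunderson (2023, Theorem 1.1), restricted to real matrices, $\mathcal K$ is a convex cone and
$$-\log\det(T-D(B,V))-\log\det B-\log\det V \tag{2}$$
is a self-concordant barrier for it with parameter $3q$.

The unknowns of the program $P_k(\tau)$ are symmetric matrices $V_i,T_i$ and a linear functional $\widetilde E$ on polynomials of degree at most $2(k+r)$. With $B=\widetilde E(\psi\psi^{\mathsf T})$, the constraints are
$$\widetilde E(1)=1,\quad(B,V_i,T_i)\in\mathcal K,\quad\sum_iV_i=nB,\quad\sum_iT_i\preceq\tau B, \tag{3}$$
$$\sum_i\operatorname{coef}(fm_i)V_i=0\quad\text{whenever }\deg f\le k, \tag{4}$$
$$\widetilde E\bigl((R^2-|\theta|^2)g^2\bigr)\ge0\quad\text{whenever }\deg g\le k+r-1. \tag{5}$$
We omit (5) when $R=\infty$. All of the constraints are convex. A feasible point reports the parameter value and cost
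$$\vartheta=\widetilde E(\theta)\in\Theta,\qquad t=\sum_i(T_i)_{11}\le\tau.$$

Suppose that $\theta\in\mathcal C(\tau)$ has optimal weights $v_i$. Let $\widetilde E$ be evaluation at $\theta$, and take $V_i=v_iB$ and $T_i=-\log(v_i)B$. This point is feasible, with $\vartheta=\theta$ and $t=\ell(\theta)$. Therefore, for all data,
$$\ell_k:=\inf\{\tau\ge0\mid P_k(\tau)\text{ is feasible}\}\le\ell^*.$$
Feasibility is monotone in $\tau$, so $\ell_k$ can be found by bisection.

We call $P_k(\tau)$ *exact* if $\ell(\vartheta)\le t$ at every feasible point. In that case the feasible values of $\vartheta$ are precisely $\mathcal C(\tau)$. If that set is nonempty, minimizing $t$ gives $\ell^*$ and a global minimizer of $\ell$. Optimizing a linear function of $\vartheta$ gives a confidence limit.

### 3.2 Self-concordance

**Proposition 1.** *Suppose that $\mathcal C(\tau')$ has an interior point for some $\tau'<\tau$. Then $P_k(\tau)$ is strictly feasible and has a self-concordant barrier with parameter at most $(3n+2)q$. Its feasible set is compact if $R<\infty$.*

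*Proof.* Choose finitely many interior points of $\mathcal C(\tau')$ whose vectors $\psi(\theta)$ span $\mathbb R^q$. Average the feasible points constructed above, and add $(\tau-\tau')B/(2n)$ to each $T_i$. Every inequality is now strict. For the barrier, sum (2) over $i$ and add $-\log\det$ terms for the remaining matrix inequalities.

If $R<\infty$, then (5) bounds $B$. The other variables are bounded because $0\preceq V_i\preceq nB$, $T_i\succeq B-V_i$ and $\sum_iT_i\preceq\tau B$. □

In this setting, path following from a centered point halves the duality gap every $O(\sqrt{nq})$ Newton steps (Nesterov and Nemirovskii, 1994). The observations interact only through $B$ and the sums in (3) and (4). Block elimination therefore makes the cost of a step linear in $n$.

### 3.3 The weights of a feasible point

Positive definite $N\times N$ matrices $W_1,\dots,W_n$ are *matrix weights of level $\tau$* if
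$$\sum_iW_i=nI\qquad\text{and}\qquad H:=\sum_ih(W_i)\preceq\tau I.$$

**Lemma 1.** *A feasible point of $P_k(\tau)$ yields matrix weights of level $\tau$ and a linear map $g\mapsto[g]$ from polynomials of degree at most $k+r$ to row vectors, with $[g][g']^{\mathsf T}=\widetilde E(gg')$. Applying this map to each component of a vector, we have*
$$\sum_i[fm_i]W_i=0\quad\text{whenever }\deg f\le k. \tag{6}$$
*The unit vector $u=[1]^{\mathsf T}$ satisfies $u^{\mathsf T}Hu\le t$.*

*Proof.* Factor $B=FF^{\mathsf T}$ with $F$ of full column rank $N$, and put $[g]=\operatorname{coef}(g)F$. Since $0\preceq V_i\preceq nB$, we can write $V_i=FW_iF^{\mathsf T}$. Then $\sum_iW_i=nI$, and (4) gives (6). Because $F^{\mathsf T}e_1=u\ne0$, there is a matrix $Q$ with $F^{\mathsf T}Q=I$ and $Qu=e_1$.

The operator Jensen inequality (Davis, 1957) gives $U^{\mathsf T}\log(M)U\preceq\log(U^{\mathsf T}MU)$ for $M\succ0$ and $U^{\mathsf T}U=I$. For $B',V'\succ0$, the choice $U=B'^{1/2}Q(Q^{\mathsf T}B'Q)^{-1/2}$ shows that
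$$D(Q^{\mathsf T}B'Q,Q^{\mathsf T}V'Q)\preceq Q^{\mathsf T}D(B',V')Q.$$
Let $(B',V',T')\to(B,V_i,T_i)$ with $T'\succeq D(B',V')$. The two arguments on the left tend to $I$ and $W_i$, while the left side stays bounded above. Hence $W_i\succ0$ and $-\log W_i\preceq Q^{\mathsf T}T_iQ$. Summing over $i$ proves both claims about $H$. □

## 4 Exactness for identified models

### 4.1 Two inequalities

Given matrix weights, positive scalars $v_i$ and a matrix $Y$ with $N$ columns, define
$$\mathcal D_v(Y)=\sum_i\operatorname{tr}\bigl(Yh(W_i/v_i)Y^{\mathsf T}\bigr)\ge0.$$
If every $v_i=1$, then $\mathcal D_v(Y)\le\tau|Y|^2$. If the $v_i$ come from (1), then $h(W_i/v_i)=h(W_i)+\zeta_iW_i-\log(1+\zeta_i)I$. In that case every vector $u$ satisfies
$$L(Z)|u|^2+\mathcal D_v(u^{\mathsf T})=u^{\mathsf T}Hu+\sum_i\zeta_iu^{\mathsf T}W_iu. \tag{7}$$

**Lemma 2.** *Let the $W_i$ have level $\tau$, and let $0<v_i\le\alpha$ with $\alpha>1$. For conformable matrices $K_i$ and $Y$,*
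$$\Bigl|\sum_iK_iY(W_i-v_iI)\Bigr|^2\le2\alpha^2\Bigl(\Bigl\|\sum_iK_iK_i^{\mathsf T}\Bigr\|+\frac{\tau}{\alpha-1}\max_i\|K_i\|^2\Bigr)\mathcal D_v(Y).$$

*Proof.* Integrating $h'$ gives $h(x)\ge(x-1)^2/(2\max(1,x))$. Thus $(w-v)^2\le2v\max(v,w)h(w/v)$. Also $h(w/\alpha)\ge0$ implies $w\le\alpha+\alpha h(w)/(\alpha-1)$. We may therefore write $W_i-v_iI=h(W_i/v_i)^{1/2}P_i$, where $P_i$ is a function of $W_i$ with
$$P_i^2\preceq2\alpha^2\bigl(I+h(W_i)/(\alpha-1)\bigr).$$
For $|U|=1$, Cauchy–Schwarz gives
$$\Bigl\langle U,\sum_iK_iY(W_i-v_iI)\Bigr\rangle^2\le\mathcal D_v(Y)\sum_i|K_i^{\mathsf T}UP_i|^2.$$
Now use $\sum_i|K_i^{\mathsf T}U|^2\le\|\sum_iK_iK_i^{\mathsf T}\|$ and $\operatorname{tr}(UHU^{\mathsf T})\le\tau$. □

We take $\alpha=2$ unless we say otherwise. The next lemma converts matrix weights into scalar ones. Its matrix $\Delta$ will measure how far $\widetilde E$ is from evaluation at a point.

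**Lemma 3.** *Let the $W_i$ have level $\tau>0$, let $|u|=1$, and suppose that*
$$\sum_i(Z_iu^{\mathsf T}+A_i\Delta)W_i=0 \tag{8}$$
*for matrices $A_i$ and $\Delta$. Put $A=\sum_iA_i$ and $\eta=\|\sum_iA_iA_i^{\mathsf T}\|+\tau\max_i\|A_i\|^2$. Assume that*
$$\sum_iZ_iZ_i^{\mathsf T}=I,\quad\tau\max_i|Z_i|^2\le10^{-3},\quad\eta|\Delta|^2\le10^{-2},\quad|A\Delta u|\le\sqrt\tau/2.$$
*Then*
$$L(Z)\le u^{\mathsf T}Hu-\frac{|A\Delta|^2}{34}+101\tau\eta|\Delta|^2+5\sqrt\tau|A\Delta u|+30\tau\sqrt\eta\,|\Delta u|. \tag{9}$$

*Proof.* Write $W_i=I+(W_i-I)$ in (8) and multiply on the right by $u$. Lemma 2 gives
$$\Bigl|\sum_iZ_i\Bigr|\le\bigl(\tfrac12+\sqrt{8.008}+\sqrt{0.08}\bigr)\sqrt\tau\le4\sqrt\tau.$$
On the ball $|\lambda|\le5\sqrt\tau$ we have $|\zeta_i|\le1/6$. On its boundary,
$$\sum_i\frac{\zeta_i}{1+\zeta_i}=\sum_i\zeta_i-\sum_i\frac{\zeta_i^2}{1+\zeta_i}\le20\tau-\tfrac67\cdot25\tau<0.$$
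So $\sum_i\log(1+\zeta_i)$ has a maximizer $\lambda$ inside the ball. It solves (1), and its weights satisfy $v_i\le6/5$.

Put $\mathcal D=\mathcal D_v(u^{\mathsf T})$. By (8),
$$\sum_i\zeta_iu^{\mathsf T}W_iu=-\Bigl\langle\Delta,\sum_i(A_i^{\mathsf T}\lambda)u^{\mathsf T}(W_i-v_iI)\Bigr\rangle-\lambda^{\mathsf T}A\Delta u-\sum_i(v_i-1)\lambda^{\mathsf T}A_i\Delta u.$$
Lemma 2 with $K_i=A_i^{\mathsf T}\lambda$ bounds the first term by
$$|\Delta|\sqrt{200\tau\eta\mathcal D}\le\mathcal D/2+100\tau\eta|\Delta|^2.$$
The second term is at most $5\sqrt\tau|A\Delta u|$. The third is at most $30\tau\sqrt\eta|\Delta u|$, because $\sum_i(v_i-1)^2=\sum_iv_i^2\zeta_i^2\le36\tau$.

Finally, $\sum_iv_iZ_i=0$ and (8) give
$$A\Delta=-\sum_iZ_iu^{\mathsf T}(W_i-v_iI)-\sum_iA_i\Delta(W_i-I).$$
Hence $|A\Delta|^2\le17\mathcal D+16\tau\eta|\Delta|^2$ by Lemma 2. Substituting these bounds into (7) proves (9). □

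### 4.2 Linear equations

Let $r=1$ and move any chosen reference value of $\theta$ to the origin. Write $m_i(\theta)=M_i+A_i\theta$ and $A=\sum_iA_i$. Suppose that the $M_i$ span $\mathbb R^d$ and that $A$ has rank $p$. Linear changes of the equations and of the parameter then make $\sum_iM_iM_i^{\mathsf T}=I$ and $A^{\mathsf T}A=I$. In these coordinates put
$$\nu=\Bigl|A^{\mathsf T}\sum_iM_i\Bigr|,\qquad\kappa=\max\Bigl\{\max_i|M_i|^2,\ \max_i\|A_i\|,\ \Bigl\|\sum_iA_iA_i^{\mathsf T}\Bigr\|\Bigr\}.$$
Here $\nu$ is the Newton decrement of $|\sum_im_i(\theta)|^2/2$ at the reference value. The program itself does not use the reference value.

**Theorem 1.** *In this setting, if $\tau>0$ and $\kappa\max(\tau,\nu^2)\le10^{-4}$, then $P_k(\tau)$ is exact for every $k\ge0$. In particular $\mathcal C(\tau)$ is convex.*

*Proof.* Let $s=\max(\tau,\nu^2)$, $u=[1]^{\mathsf T}$ and $\Psi=[\theta]$. Equation (6) with $f=1$ and Lemma 2 give
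$$\Bigl|\sum_iM_iu^{\mathsf T}+A\Psi\Bigr|\le3\sqrt\tau+3\sqrt{\kappa\tau}\,|\Psi|.$$
Multiplying by $A^{\mathsf T}$ shows that $|\Psi|\le4\sqrt s+0.03|\Psi|$. Therefore $\vartheta=\Psi u$ and $\Delta=\Psi-\vartheta u^{\mathsf T}$ have norms at most $5\sqrt s$. Also $\Delta u=0$, and (8) holds with $Z_i=m_i(\vartheta)$.

We have $|Z_i|\le1.05\sqrt\kappa$, and the eigenvalues of $\Omega=\sum_iZ_iZ_i^{\mathsf T}$ lie in $[0.95^2,1.05^2]$. After multiplication by $\Omega^{-1/2}$, Lemma 3 applies with $\eta\le1.2\kappa$. It gives
$$\ell(\vartheta)\le t-\Bigl(\frac1{34\times1.05^2}-122\kappa\tau\Bigr)|\Delta|^2\le t.\qquad\square$$

To interpret $\kappa$, take $m_i=z_i(y_i-x_i^{\mathsf T}\theta)$ with instruments scaled so that $\sum_iz_iz_i^{\mathsf T}=I$. Suppose that the reference residuals $e_i$ are bounded, $\sum_ie_i^2z_iz_i^{\mathsf T}$ has a bounded inverse, and $|x_i|^2=O(p)$. Then $\kappa=O(\max_i|z_i|^2+p/\sigma^2)$, where $\sigma$ is the least singular value of $\sum_iz_ix_i^{\mathsf T}$. The first term is a leverage and the second measures weakness of the instruments. For $k=0$ the matrices in the program have order $p+1$.

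### 4.3 Polynomial equations

Let $\phi(\theta)$ list the nonconstant monomials of degree at most $r$. Write $m_i(\theta)=m_i(0)+A_i\phi(\theta)$, and let $G_i=(m_i(0),A_i)$ be the coefficient matrix.

**Theorem 2.** *Let $R<\infty$ and let the $X_i$ be IID with $\mathbb E|G_i|^2<\infty$. Suppose that $\mu(\theta)=\mathbb E(m(X,\theta))$ has exactly one zero $\theta_0$ in $\Theta$, that its Jacobian there has rank $p$, and that $\operatorname{var}(m(X,\theta_0))$ is nonsingular. Then there are $k$ and $\delta>0$, independent of $n$, with the following property.*

*If all sample first and second moments of the entries of $G_i$ are within $\delta$ of their expectations, then $P_k(\tau)$ is exact for*
$$0<\tau\le\delta n/\max_i|G_i|^2.$$
*In particular, with probability one, for each fixed $\tau>0$ the program is exact for all large $n$.*

*Proof.* We use a special case of Marshall (2008, Theorem 9.5.3); see also Nie (2014). Suppose that a polynomial is nonnegative on $|\theta|\le R'$, and that each of its zeros there is an interior point with positive definite Hessian. Then it equals $\sigma_0+\sigma_1(R'^2-|\theta|^2)$ for some sums of squares $\sigma_0$ and $\sigma_1$.

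By the rank condition and compactness, there are $R'>R$ and $c>0$ with $|\mu|\ge2c|\phi-\phi(\theta_0)|$ on $|\theta|\le R'$. Apply Marshall's theorem to $|\mu|^2-c^2|\phi-\phi(\theta_0)|^2$. Choose $k$ so that both terms of the representation have degree at most $2(k+r)$.

For $|a|\le R'-R$, the quadratic
$$R'^2-|\theta+a|^2-(R'/R)(R^2-|\theta|^2)$$
is nonnegative on $\mathbb R^p$, so it is a sum of squares. We may therefore translate the representation by $a$ and apply (5). At every feasible point,
$$|[\mu(\theta+a)]|\ge c\,|[\phi(\theta+a)-\phi(\theta_0)]|. \tag{10}$$

Below, $C$ denotes constants that depend only on the model and the distribution, $\delta$ is small, and bars denote sample averages. Since $\max_i|G_i|^2$ is bounded away from zero, $\tau\le C\delta n$. By (5), the matrix $Y=[(1,\phi^{\mathsf T})^{\mathsf T}]$ has $|Y|\le C$. Equation (6) and Lemma 2 give
$$|\bar GY|\le C\sqrt{\tau/n}. \tag{11}$$
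Hence $|[\mu]|\le C\sqrt\delta$. Put $u=[1]^{\mathsf T}$ and $\Delta=[\phi-\phi(\vartheta)]$. Taking $a=0$ in (10) shows that $|\vartheta-\theta_0|+|\Delta|\le C\sqrt\delta$.

Next take $a=\theta_0-\vartheta$. Then $\phi(\theta+a)-\phi(\theta_0)=U(\phi(\theta)-\phi(\vartheta))$ for a matrix $U=I+O(|a|)$. Since $\mu=\mathbb E(A_i)(\phi-\phi(\theta_0))$, inequality (10) yields
$$|\bar A\Delta|\ge c|\Delta|/2. \tag{12}$$

Now expand $\phi$ about $\vartheta$. The functional $\widetilde E$ annihilates the linear terms. Each higher term is a product of two polynomials of degree at most $r$ that vanish at $\vartheta$. Each factor is a combination of entries of $\phi-\phi(\vartheta)$ with bounded coefficients. By Cauchy–Schwarz,
$$|\Delta u|=|\widetilde E(\phi)-\phi(\vartheta)|\le C|\Delta|^2. \tag{13}$$

With $Z_i=m_i(\vartheta)$ we have $\bar GY=\bar Zu^{\mathsf T}+\bar A\Delta$. Multiply on the right by $I-uu^{\mathsf T}$ and use (11)–(13). This gives $|\Delta|\le C\sqrt{\tau/n}+C|\Delta|^2$, and so $|\Delta|\le C\sqrt{\tau/n}$.

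The eigenvalues of $\Omega=\sum_iZ_iZ_i^{\mathsf T}$ lie in $[n/C,Cn]$. After multiplication by $\Omega^{-1/2}$, the quantities in Lemma 3 satisfy
$$\tau\max_i|Z_i|^2\le C\delta,\qquad\eta\le C,\qquad|A\Delta u|\le C\sqrt n|\Delta|^2\le C\sqrt{\delta\tau}.$$
Its hypotheses therefore hold for small $\delta$. By (9), (12) and (13),
$$\ell(\vartheta)\le t-\bigl(n/C-C\tau-C\sqrt{n\tau}\bigr)|\Delta|^2\le t.$$
The last assertion follows from the strong law and the fact that $\max_i|G_i|^2=o(n)$ almost surely. □

If $\mathbb E|G_i|^8<\infty$, Markov's inequality shows that the sample conditions fail with probability $O(n^{-2})$ for fixed $\tau$. The convex program then preserves coverage accuracy of that order, including any obtained by Bartlett correction.

## 5 Weak identification

### 5.1 Convergence in the degree

Without identification, $\mathcal C(\tau)$ need not be convex and $\widetilde E$ need not concentrate. We localize it using the multipliers $f$ in (6). The averaging device below goes back to Reznick (1995); see also Doherty and Wehner (2012).

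Let $b=(1,\theta^{\mathsf T})^{\mathsf T}$, and let $a$ be uniform on the unit sphere of $\mathbb R^{p+1}$. Then $\int(a^{\mathsf T}b)^{2j}\,da=c_j|b|^{2j}$ with $c_{j+1}/c_j=(2j+1)/(2j+p+1)$. If $\deg f+j\le k$, the matrices $F_a=[f(a^{\mathsf T}b)^jb]$ therefore satisfy
$$\int|a^{\mathsf T}F_a|^2\,da=\frac{2j+1}{2j+p+1}\int|F_a|^2\,da. \tag{14}$$
For $f=1$ and $j=k$ the integrals are positive, since $\widetilde E(|b|^{2k+2})\ge1$. So some polynomial $f$ of degree at most $k$ has
$$F=[fb]\ne0,\qquad|F|^2\le\Bigl(1+\frac p{2k+1}\Bigr)\|F\|^2. \tag{15}$$

**Theorem 3.** *For any data and any polynomial equations with $R<\infty$, we have $\ell_k\to\ell^*$ as $k\to\infty$.*

*Proof.* Suppose that $P_k(\tau)$ is feasible for arbitrarily large $k$, and take $f$ from (15). By (5), $|F|^2\le(1+R^2)|[f]|^2$, so we can scale $u=[f]^{\mathsf T}$ to unit length. Put $\theta_k=[f\theta]u\in\Theta$.

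The quantity $|[f(\theta-\theta_k)]|^2$ is a sum of principal $2\times2$ minors of $FF^{\mathsf T}$, and so it is $O(1/k)$ by (15). By (5), multiplication by a coordinate of $\theta$ increases norms by at most the factor $R$. Hence $[fm_i]=m_i(\theta_k)u^{\mathsf T}+O(k^{-1/2})$.

The scalars $v_i=u^{\mathsf T}W_iu$ sum to $n$, and $-\sum_i\log v_i\le\tau$ by Jensen's inequality. By (6), $\sum_iv_im_i(\theta_k)\to0$. A convergent subsequence shows that $\ell^*\le\tau$. □

From here on $r=1$ and $R=\infty$, so that $m_i(\theta)=G_ib$. For $\beta\ne0$ write
$$\ell(\beta)=L(G_1\beta,\dots,G_n\beta),\qquad\Omega(\beta)=\sum_iG_i\beta\beta^{\mathsf T}G_i^{\mathsf T}.$$
Directions that correspond to a finite $\theta$ are dense. By continuity, $\ell^*\le\ell(\beta)$ whenever $\Omega(\beta)$ is nonsingular.

**Theorem 4.** *Let $r=1$ and $R=\infty$, and suppose that $\Omega(\beta)$ is nonsingular for every unit vector $\beta$. With $\widetilde G_i=\Omega(\beta)^{-1/2}G_i$, put*
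$$\omega=\max_{|\beta|=1}\Bigl\|\sum_i\widetilde G_i\widetilde G_i^{\mathsf T}\Bigr\|,\qquad\rho=\max_{|\beta|=1}\max_i\|\widetilde G_i\|^2.$$
*If $k\ge51p\omega$, then*
$$\min\Bigl\{\frac{\ell^*}{1+51p\omega/k},\ \frac{10^{-3}}\rho\Bigr\}\le\ell_k\le\ell^*.$$

*Proof.* Let $P_k(\tau)$ be feasible with $0<\tau\le10^{-3}/\rho$. The leading singular vectors of $F$ in (15) give $F=\|F\|(\beta u^{\mathsf T}+\Delta)$, with $\Delta u=0$ and $|\Delta|^2\le p/(2k+1)$. By (6), equation (8) holds with $Z_i=\widetilde G_i\beta$ and $A_i=\widetilde G_i$. Since $\omega\ge1$, we have $\eta\le1.001\omega$. Lemma 3 gives $\ell^*\le\ell(\beta)\le\tau(1+51p\omega/k)$. □

### 5.2 Exactness for instruments of any strength

Fix $d>p$. Let $\mathcal P$ be a family of distributions for the $d\times(p+1)$ matrix $G$. We assume that $|G|^2$ is uniformly integrable over $\mathcal P$, and that for some $c>0$ every member satisfies
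$$\operatorname{var}\langle G,Y\rangle+|\mathbb E(G)Y^{\mathsf T}|^2\ge c|Y|^2\quad\text{for all }Y\in\mathbb R^{d\times(p+1)}. \tag{16}$$

For instrumental variables, $G=z(y,-x^{\mathsf T},-w^{\mathsf T})$, where the exogenous regressors $w$ are part of $z$. Suppose that $\mathbb E(zz^{\mathsf T})$ and $\operatorname{var}((y,x)\mid z)$ are at least $c_0I$. Split $Y=(Y_1,Y_2)$, with $Y_2$ corresponding to $w$. The variance in (16) is at least $c_0^2|Y_1|^2$, and $|\mathbb E(G)Y^{\mathsf T}|\ge c_0|Y_2|-C|Y_1|$. So (16) holds, with no need for homoscedasticity or relevant instruments.

**Theorem 5.** *Let $r=1$, $R=\infty$, $d>p$, and let $\mathcal P$ be as above. For any $\epsilon>0$ and $0<\bar\tau<\infty$, there are $k$ and $n_0$ such that*
$$\Pr\bigl(\min(\ell_k,\bar\tau)=\min(\ell^*,\bar\tau)\bigr)\ge1-\epsilon$$
*for IID samples of every size $n\ge n_0$ from every member of $\mathcal P$. With probability at least $1-\epsilon$ it also holds that, if $\ell^*\le\bar\tau$, every feasible point of $P_k(\ell^*)$ has $\ell(\vartheta)=\ell^*$.*

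The constraint $H\preceq\tau I$ holds in every direction, and the proof rests on this. At a level $\tau\le\ell^*$, it forces every localization of $\widetilde E$ to lie near the global minimizer. A second order argument then collapses $\widetilde E$ onto that minimizer.

*Proof.* Call a data set *good* if every feasible point of $P_k(\tau)$ with $\tau\le\min(\ell^*,\bar\tau)$ has $\tau=\ell^*=\ell(\vartheta)$. Good data sets satisfy both conclusions. If the theorem is false, there is a sequence of distributions, with $n\to\infty$ and $k\to\infty$, along which the data are bad with probability more than $\epsilon$. We pass to subsequences freely.

**Step 1: reduction to nonrandom sequences.** Divide each $G_i$ by $\sqrt n$, and write $\Gamma=\sum_iG_i=\mathbb E(\Gamma)+\xi_n$. By a singular value decomposition, we may rotate the equations and the vector $b$ so that
$$\mathbb E(\Gamma)=\begin{pmatrix}\Lambda_n&0\\0&M_n\end{pmatrix},\qquad\Lambda_n^{-1}\to0,\qquad M_n\to M.$$
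Here $\Lambda_n$ is square, of fixed order $p_1\ge0$. These rotations preserve (14) and (16). We call the first $p_1$ coordinates *strong*. A subscript 2 selects the other coordinates of a vector, and $\pi$ selects the lower right block of a matrix.

Identify matrices with their vectorizations, and put $\Sigma_n=\sum_i\operatorname{vec}(G_i)\operatorname{vec}(G_i)^{\mathsf T}$ and $e_n=\max_i|G_i|$. Uniform integrability gives a central limit theorem and a weak law. Thus $(\xi_n,\Sigma_n,e_n)$ converges in distribution to $(\xi,\Sigma,0)$, with $\xi$ Gaussian and $\Sigma$ nonrandom.

We will show that, for almost every $\xi$, no nonrandom sequence of bad data sets has triples converging to $(\xi,\Sigma,0)$. To see that this suffices, let $E_N$ be the closure of the set of bad triples with $n\ge N$. The limiting law then gives $\bigcap_NE_N$ probability zero. The portmanteau theorem makes the probability of bad data tend to zero, a contradiction.

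Fix a nonrandom sequence whose triples converge, with feasible points at levels $\tau\le\min(\ell^*,\bar\tau)$. By (6) and Lemma 2, $|\Gamma[b]|=O(|[b]|)$. This is impossible if $p_1=p+1$, so we take $p_1\le p$.

**Step 2: the limiting problem.** Let $S_n=(\Sigma_n+e_nI)^{1/2}\to S=\Sigma^{1/2}$, and let $K_i=S_n^{-1}\operatorname{vec}(G_i)$. Then $\sum_iK_iK_i^{\mathsf T}\preceq I$ and $|K_i|^2\le e_n$. For weights of bounded level and $\max_iv_i\le1+o(1)$, Lemma 2 with $\alpha\to1$ slowly gives
$$\Bigl|\sum_iK_iu^{\mathsf T}(W_i-v_iI)\Bigr|^2\le(2+o(1))\,\mathcal D_v(u^{\mathsf T}). \tag{17}$$

Apply (16) to matrices supported on the lower right block. It shows that $\pi\xi$ has a density and that $\pi S$ is onto. Define
$$\ell^0=\min\bigl\{|\chi|^2/2\bigm|M+\pi\xi+\pi S\chi\text{ has a nonzero kernel}\bigr\}. \tag{18}$$
This is half the squared distance from $M+\pi\xi$ to the closed set of rank deficient matrices, in the Euclidean norm $|Y|_0=\min\{|\chi|:\pi S\chi=Y\}$.

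Almost surely the distance is positive, because $d>p$. Almost surely the nearest point $Y^0$ is unique, because a distance function is differentiable almost everywhere. The kernel of $Y^0$ is then a line. Indeed, if it contained independent vectors $\beta$ and $\beta'$, the residual would be orthogonal to both $\{Y:Y\beta=0\}$ and $\{Y:Y\beta'=0\}$, and these subspaces span.

For almost every point, squared distance to that point has only nondegenerate critical points on a given submanifold (Milnor, 1963, Theorem 6.6). So almost surely $Y^0$ is a nondegenerate minimum on the manifold of matrices with a one dimensional kernel.

Fix $\xi$ with these properties. Let $\chi^0$ be the unique minimizer in (18). Let $\beta^0$ be a unit vector with zero strong coordinates and $Y^0\beta^0_2=0$.

**Step 3: the scalar problem.** Suppose that $|\beta|\to1$ and $\Gamma\beta=O(1)$. Applying (16) to matrices $a\beta^{\mathsf T}$ shows that $\Omega(\beta)^{-1}$ is bounded. As in Lemma 3, the multiplier $\lambda$ exists and is bounded. Hence $\max_i|v_i-1|\to0$, and
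$$\ell(\beta)=\lambda^{\mathsf T}\Gamma\beta-\tfrac12|S(\lambda\beta^{\mathsf T})|^2+o(1).$$
By changing the strong coordinates of $\beta^0$ by $O(\|\Lambda_n^{-1}\|)$, we can make $(\Gamma+S\chi^0)\beta\to0$. For that choice, completing the square gives $\ell(\beta)\le\ell^0+o(1)$.

Conversely, let $|\beta|=1$ and $\ell(\beta)\le\ell^0+o(1)$, with optimal weights $v_i$. Put $\chi=\sum_i(v_i-1)K_i$. Apply (17) to these $1\times1$ weights, compared with the constant 1. It gives $|\chi|^2/2\le\ell^0+o(1)$. Also $(\Gamma+S_n\chi)\beta=0$. So $\Gamma\beta=O(1)$, and the strong coordinates of $\beta$ tend to zero. Uniqueness in (18) now gives, after a choice of signs,
$$\beta\to\beta^0,\qquad\chi\to\chi^0. \tag{19}$$

Let $\hat\beta$ minimize $\ell$ on the unit sphere. The preceding facts apply to it, so $\ell(\hat\beta)=\ell^*\le\ell^0+o(1)$. From now on $\lambda$, $\zeta_i$ and $v_i$ belong to $\hat\beta$, and $\hat G=\sum_iv_iG_i$. Since $\ell$ is invariant to scaling, its gradient vanishes at $\hat\beta$. That is,
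$$\lambda^{\mathsf T}\hat G=0. \tag{20}$$
We may assume that $\lambda\to\lambda^0$. By (20), the strong coordinates of $\lambda^0$ vanish. Moreover, $v_i-1=-v_i\zeta_i$, $\sum_i\zeta_iK_i=S_n^{-1}\Sigma_n(\lambda\hat\beta^{\mathsf T})$ and $S_n^{-1}\Sigma_n\to S$. Therefore
$$\chi^0=-S(\lambda^0\beta^{0\mathsf T}). \tag{21}$$

We claim that there is $\gamma>0$ such that, for large $n$, all $\chi$ and all $\delta\perp\hat\beta$,
$$\tfrac12|\chi|^2+\lambda^{\mathsf T}(S_n\chi)\delta+\gamma^{-1}\bigl|(S_n\chi)\hat\beta+\hat G\delta\bigr|^2\ge\gamma|\delta|^2. \tag{22}$$
Otherwise there are violations with $\gamma\to0$ and $|\delta|=1$. Along them $\chi$ is bounded and $(S_n\chi)\hat\beta+\hat G\delta\to0$. Take limits $\chi$ and $\delta$, and put $J=\pi S\chi$. The strong coordinates of $\delta$ vanish, and
$$\delta_2\perp\beta^0_2,\qquad J\beta^0_2+Y^0\delta_2=0,\qquad\tfrac12|\chi|^2+\lambda_2^{0\mathsf T}J\delta_2\le0.$$
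Here $J\ne0$, because $Y^0\delta_2\ne0$.

Choose $\chi'$ with $\pi S\chi'=-J\delta_2\beta_2^{0\mathsf T}$. The curve $\chi^0+s\chi+s^2\chi'$ is feasible in (18), with kernel vector $\beta^0_2+s\delta_2$. By (21), its objective is
$$\ell^0+s\langle\chi^0,\chi\rangle+s^2\bigl(\tfrac12|\chi|^2+\lambda_2^{0\mathsf T}J\delta_2\bigr)+O(|s|^3).$$
For one sign of $s$ this is at most $\ell^0+O(|s|^3)$. The corresponding matrix leaves $Y^0$ with velocity $J\ne0$, which contradicts nondegeneracy. This proves (22).

**Step 4: every localization is near $\hat\beta$.** Put $b_\parallel=\hat\beta^{\mathsf T}b$ and $b_\perp=b-\hat\beta b_\parallel$. For $\deg g\le2$, let $\{g\}$ be the row vector that concatenates $[g\,b_{j_1}\cdots b_{j_{k-1}}]$ over all index sequences. Then
$$|\{g\}|^2=\widetilde E(g^2|b|^{2k-2})\ge\widetilde E(g^2).$$
We show that, uniformly over polynomials $f$ of degree at most one,
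$$|\{fb_\perp\}|\le o(1)\,|\{fb_\parallel\}|. \tag{23}$$

Use (14) with $j=k-1$. Those $a$ with $|F_a-aa^{\mathsf T}F_a|^2>k^{-1/2}|F_a|^2$ contribute a fraction $O(k^{-1/2})$ of $\int|F_a|^2\,da$. For any other $a$ with $F_a\ne0$, the leading singular vectors give
$$F_a=\|F_a\|(\beta u^{\mathsf T}+\Delta),\qquad\Delta u=0,\qquad|\Delta|^2=O(k^{-1/2}).$$
Equation (6) and Lemma 2 imply that $\Gamma\beta=O(1)$, so $\Omega(\beta)^{-1}$ is bounded. Apply Lemma 3 at level $\bar\tau$, with $A_i=\Omega(\beta)^{-1/2}G_i$ and $Z_i=A_i\beta$. It gives $\ell(\beta)\le\tau+o(1)\le\ell^0+o(1)$.

By (19), $\beta$ is within $o(1)$ of $\pm\hat\beta$. Thus $|(I-\hat\beta\hat\beta^{\mathsf T})F_a|\le o(1)|F_a|$. This bound is uniform, since it holds along every sequence of choices of $f$ and $a$. Integrating its square, and adding the contribution of the exceptional $a$, gives $|\{fb_\perp\}|\le o(1)|\{fb\}|$. This implies (23).

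**Step 5: exactness.** Replace each $W_i$ by a block diagonal matrix of copies of itself, one for each index sequence. These are still matrix weights of level $\tau$. For $\deg f\le1$, put $u_f=\{fb_\parallel\}^{\mathsf T}$ and $\Delta_f=\{fb_\perp\}$. By (6),
$$\sum_iG_i(\hat\beta u_f^{\mathsf T}+\Delta_f)W_i=0. \tag{24}$$
Together with (7) and (20), this gives
$$(\ell^*-\tau)|u_f|^2+\mathcal D_v(u_f^{\mathsf T})\le-\sum_i\lambda^{\mathsf T}G_i\Delta_f(W_i-v_iI)u_f. \tag{25}$$
By Lemma 2, the right side is at most $C|\Delta_f|\mathcal D_v(u_f^{\mathsf T})^{1/2}$. Since $\tau\le\ell^*$, we conclude from (23) that
$$\mathcal D_v(u_f^{\mathsf T})\le C|\Delta_f|^2\le o(1)|u_f|^2. \tag{26}$$

Now take $f=b_\parallel$, and write $u=u_f$ and $\Delta=\Delta_f$. Every row of $\Delta$ is $u_g^{\mathsf T}$ for a component $g$ of $b_\perp$. Applying (26) to these rows gives $\mathcal D_v(\Delta)\le o(1)|\Delta|^2$. By Lemma 2,
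$$\Bigl|\sum_iG_i\Delta(W_i-v_iI)\Bigr|\le o(1)|\Delta|.$$
Let $\delta_l$ be the columns of $\Delta$, which are orthogonal to $\hat\beta$. Let $\chi_l$ be the columns of $\sum_iK_iu^{\mathsf T}(W_i-v_iI)$. The last display, (24) and $\hat G\hat\beta=0$ give
$$\sum_l\bigl|(S_n\chi_l)\hat\beta+\hat G\delta_l\bigr|^2\le o(1)|\Delta|^2.$$
The right side of (25) equals $-\sum_l\lambda^{\mathsf T}(S_n\chi_l)\delta_l$. So (17), (25) and the first inequality in (26) give
$$\sum_l\Bigl(\tfrac12|\chi_l|^2+\lambda^{\mathsf T}(S_n\chi_l)\delta_l\Bigr)\le o(1)|\Delta|^2.$$
Summing (22) over $l$ now yields $\gamma|\Delta|^2\le o(1)|\Delta|^2$. Hence $\Delta=0$ for large $n$.

By (23), $\{gb\}=0$ for every component $g$ of $b_\perp$. The constant 1 is a combination of the entries of $b$, so $[b_\perp]=0$. Thus $b(\vartheta)=\widetilde E(b)$ is a multiple of $\hat\beta$, and $\ell(\vartheta)=\ell^*$. Also $u\ne0$, since otherwise $\{1\}=0$. Then (25) gives $\tau=\ell^*$. The data sets are eventually good, as Step 1 required. □

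## 6 Conclusions

Matrix weights carry convexity and self-concordance from the inner loop of empirical likelihood to the outer one, for polynomial estimating equations. The resulting statistic never exceeds the true one. Under the conditions of Theorems 1 and 2, the program gives the whole confidence region and needs no starting estimate. Under those of Theorem 5, it gives the global optimum with high probability even when the likelihood stays nonconvex in the limit.

The degrees in Theorems 2 and 5 do not depend on $n$, but our proofs do not bound them, and the matrix order grows quickly with $p$ and $k$. The constants in Theorems 1 and 4 are conservative. In a given problem, $\ell_k$ and the value from any local search bracket $\ell^*$, so their agreement certifies the answer. We have not analyzed rounding error or tested the programs numerically.
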